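\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,braket}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\kb}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\pX}{\mathsf{X}}
\newcommand{\pY}{\mathsf{Y}}
\newcommand{\pZ}{\mathsf{Z}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Gap}{\textnormal{\textsc{GapAccount}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{When Is Tight Quantum Privacy Accounting Possible?}
\author{Claude}
\date{Autonomous unpublished manuscript}
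\maketitle

\begin{abstract}
The classical moments accountant has been superseded by polynomial-time accountants that are essentially exact. Alabi and Nuradha recently gave a quantum moments accountant for tensor-product channels on product neighbors. We show that, under standard complexity assumptions, it has no such successor.

Fix $\varepsilon\in(0,1/2]$ with $e^\varepsilon$ rational. We are given, as explicit matrices, the outputs of $k$ purely private mechanisms on one pair of product neighbors, and we ask for the least $\delta$ such that the composition is $(\varepsilon,\delta)$-private. Approximating $\delta$ within a factor $2^{\ell^{1-c}}$, where $\ell$ is the input length and $c\in(0,1)$ is any constant, is NP-hard for one-qubit outputs and QMA-hard for two-qubit outputs. This holds even with inverse-polynomial slack in $\varepsilon$, and the associated gap problem is QMA-complete. The hard instances have exponentially small $\delta$.

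For larger $\delta$, an inverse-polynomial additive error suffices. We prove that this task is DQC1-hard, using one output of polynomial dimension, and we give a polynomial-time quantum algorithm for it when the pure-privacy parameters have bounded sum. In particular, unless $\mathrm{DQC1}\subseteq\mathrm{BPP}$, the trace distance between two product states has no classical fully polynomial approximation scheme, although the total variation distance between two product distributions has one.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A privacy accountant reads the descriptions of several mechanisms and certifies a guarantee for their composition. The moments accountant of Abadi et al.~\cite{Abadi} does so by adding up log-moments of the privacy loss. Later accountants convolve the whole distribution of the privacy loss~\cite{KJH,GLW}, and thereby find the true guarantee to any inverse-polynomial precision in polynomial time. For explicitly given classical mechanisms, therefore, essentially nothing needs to be lost in the analysis.

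Alabi and Nuradha~\cite{AN} took the first of these two steps for quantum differential privacy (QDP). They singled out tensor-product channels on product neighbors as a setting in which composition is well behaved. There the privacy-loss operators of the components add, and their moments bound what any measurement can learn~\cite[Theorems 6.6 and 6.9, Corollary 6.10]{AN}. It is natural to expect the second step to follow. The two output states are product states, so a richer summary of each factor might determine the optimal guarantee efficiently.

We show that this expectation fails, unless complexity classes collapse. The privacy-loss operator is indeed a Hamiltonian without interactions. But a guarantee with $\delta>0$ disregards outputs that are too unlikely, and so confines this Hamiltonian to a subspace cut out by one linear inequality. When the outputs do not commute, this one inequality can generate the interactions of a QMA-hard Hamiltonian.

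\subsection{Contributions}

Throughout, $\varepsilon\in(0,1/2]$ is a constant with $e^\varepsilon$ rational, and $\delta(\varepsilon)$ is the optimal $\delta$ for one given pair of product neighbors. In our hard accounting instances the $i$-th mechanism is $(\varepsilon_i,0)$-QDP with $\sum_i\varepsilon_i\le2\varepsilon$, so the hypotheses of the advanced composition theorem \cite[Theorem 7.1]{AN} are met.

\begin{itemize}
\item \textbf{Hardness of multiplicative accounting.} For every constant $c\in(0,1)$, approximating $\delta(\varepsilon)$ within a factor $2^{\ell^{1-c}}$ on inputs of length $\ell$ is NP-hard for one-qubit outputs and QMA-hard for two-qubit outputs, even with inverse-polynomial slack in $\varepsilon$. The gap version is QMA-complete. These reductions use exponentially small $\delta$. See Theorem~\ref{thm:main}.

\item \textbf{Hardness for a single repeated mechanism.} The same task is NP-hard for $k$ copies of one mechanism whose dimension is part of the input. Under the Exponential Time Hypothesis (ETH) it cannot be done in time $f(k)\ell^{o(k)}$, so one cannot substantially improve on writing out the joint states. See Corollary~\ref{cor:main}.

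\item \textbf{Hardness of additive accounting.} Estimating $\delta(\varepsilon)$ to inverse-polynomial additive error is hard for the one-clean-qubit class DQC1 under Turing reductions. One output has polynomial dimension and the rest have dimension at most six. The hardness extends to the trace distance between product states. See Theorem~\ref{thm:dqc1} and Corollary~\ref{cor:trace}.

\item \textbf{An additive accountant on a quantum computer.} A quantum algorithm estimates $\delta(\varepsilon)$ to additive error $\eta$ in time polynomial in $\ell$, $1/\eta$ and $\exp(\sum_i\varepsilon_i)$. See Theorem~\ref{thm:bqp}.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
Error in $\delta$ & Classical mechanisms & Quantum mechanisms\\\hline
additive, inverse polynomial & polynomial time & DQC1-hard, in BQP\\
multiplicative (gap version) & polynomial time & QMA-complete
\end{tabular}
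\caption{Accounting for a tensor product of explicit mechanisms with $\sum_i\varepsilon_i\le2\varepsilon$.}
\end{table}

\section{Preliminaries and Definitions}
\label{sec:prelim}

\subsection{Notation and Conventions}

Hilbert spaces are finite-dimensional and $\|\cdot\|$ is the operator norm. The Pauli matrices are $\pX,\pY,\pZ$. Tensor factors are called \emph{sites}, and an operator is \emph{one-local} if it is a sum of single-site operators. For Hermitian $A$, we write $A_+$ for its positive part. The functional $\Tr A_+$ is monotone and subadditive, and it does not increase when $A$ is compressed to a subspace. The hockey-stick divergence is $E_x(\rho\|\sigma)\coloneqq\Tr(\rho-x\sigma)_+$. We put $\gamma\coloneqq e^\varepsilon$.

\subsection{Instances and Accountants}

A channel is $(\varepsilon,\delta)$-QDP exactly when $E_\gamma(\rho\|\sigma)\le\delta$ for its outputs $\rho,\sigma$ on all neighboring inputs~\cite{HRF}. In this paper $\rho$ and $\sigma$ always denote \emph{outputs}.

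\begin{definition}[Instance]
An instance consists of positive definite density matrices $(\rho_i,\sigma_i)_{i=1}^k$, whose entries have rational real and imaginary parts, and a precision $\eta$, where $1/\eta$ is a positive integer written in unary. Its bit length is $\ell$. We write
\[
\rho\coloneqq\bigotimes_i\rho_i,\qquad \sigma\coloneqq\bigotimes_i\sigma_i,\qquad
X_i\coloneqq\sigma_i^{-1/2}\rho_i\sigma_i^{-1/2},\qquad X\coloneqq\bigotimes_iX_i,
\]
and $D$ for the dimension of $\rho$. The \emph{profile} of the instance is $\delta(x)\coloneqq E_{e^x}(\rho\|\sigma)$. Its \emph{budget} is $\sum_i\varepsilon_i$, where $\varepsilon_i\coloneqq\|\log X_i\|$.
\end{definition}

The operator $\log X_i$ is the privacy-loss operator of~\cite{AN}. Let $A_i$ be the channel that measures a qubit and prepares $\rho_i$ on outcome $0$ and $\sigma_i$ on outcome $1$. It is $(\varepsilon_i,0)$-QDP, and $\bigotimes_iA_i$ maps the product neighbors $\ket0^{\otimes k}$ and $\ket1^{\otimes k}$ to $\rho$ and $\sigma$. Our hard instances also satisfy $\sigma\preceq\gamma\rho$, so $\delta(\varepsilon)$ is the optimal parameter for this pair taken in both orders. No search over neighbors is involved.

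\begin{definition}[Accountants]
An algorithm that maps an instance to a number $\hat\delta$ is a \emph{$K$-tight accountant} if
\[
\delta(\varepsilon)\le\hat\delta\le K\,\delta(\varepsilon-\eta),
\]
and an \emph{additive accountant} if $|\hat\delta-\delta(\varepsilon)|\le\eta$. Randomized and quantum algorithms must succeed with probability at least $2/3$.
\end{definition}

For diagonal matrices, one polynomial-time algorithm is both $1$-tight and additive (Appendix~\ref{app:classical}).

\begin{definition}[The problem \Gap]
Given an instance of budget at most $2\varepsilon$ and a rational $\delta_0>0$, decide whether $\delta(\varepsilon)\ge\delta_0$ (yes) or $\delta(\varepsilon-\eta)\le\delta_0/D$ (no), promised that one of these holds.
\end{definition}

\subsection{Hard Problems}

Besides the NP-hardness of maximum cut, we use three known results.
\begin{enumerate}
\item[(H1)] Consider qubit Hamiltonians that are real combinations of terms $\pX_u$, $\pZ_u$, $\pX_u\pX_v$ and $\pZ_u\pZ_v$ with polynomially bounded coefficients. Deciding whether the largest eigenvalue is at least $a+1$ or at most $a$ is QMA-hard~\cite{BL}. (We have changed the sign and rescaled the gap.)
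\item[(H2)] Deciding whether an $n$-vertex graph has a $k$-clique is NP-hard. Under ETH it has no $f(k)n^{o(k)}$-time algorithm for any computable $f$~\cite{CHKX}.
\item[(H3)] Estimating $2^{-n}\operatorname{Re}\Tr U$ to inverse-polynomial additive error, for a given $n$-qubit circuit $U$, is DQC1-hard~\cite{KL,SJ}.
\end{enumerate}

\subsection{Roadmap}

After reviewing earlier work in Section~\ref{sec:related}, we develop in Section~\ref{sec:tools} the construction shared by all our lower bounds. Section~\ref{sec:mult} treats multiplicative error and Section~\ref{sec:add} treats additive error.

\section{Related Work}
\label{sec:related}

\paragraph{Classical accounting.}
The closest classical result is that of Murtagh and Vadhan~\cite{MV}. They showed that optimal composition is \#P-complete to compute exactly, but can be approximated in polynomial time. Numerical accountants for specific mechanisms appear in~\cite{KJH,GLW}. Similarly, the total variation distance between product distributions is \#P-complete~\cite{BGMMPV}, but has fully polynomial approximation schemes~\cite{FGJW,FLL}.

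\paragraph{Composition of quantum mechanisms.}
Following~\cite{HRF,AN}, Nuradha, Bhalerao, Hirche, Wilde and Xu~\cite{NBHWX} proved that tensor products are $(\sum_i\varepsilon_i,1-\prod_i(1-\delta_i))$-QDP on product neighbors against all measurements. Their bound is optimal in the worst case over mechanisms with the given parameters. We ask instead for the guarantee of the particular mechanisms at hand. Entangled inputs are studied in~\cite{BNL,GQ}. In that setting Guan and Qin~\cite{GQ} characterize the profile at a qubit register variationally, and note that this does not by itself yield an efficient algorithm.

\paragraph{Hamiltonian complexity.}
Watrous~\cite{Wat} showed that estimating the trace distance between states prepared by circuits is QSZK-complete. Those states can be highly entangled, whereas ours are explicit products. We borrow perturbative gadgets and mediator qubits from~\cite{KKR,OT}, and Lemma~\ref{lem:pert} is a variant of the second- and third-order reductions in~\cite{BH}. Section~\ref{sec:add} uses a cyclic Feynman--Kitaev clock~\cite{KSV} and the idea of addressing qubits by frequency under global control~\cite{Lloyd}. DQC1-hardness of spectral sums was previously known for interacting Hamiltonians; see~\cite{CM}. Our algorithm starts from Frenkel's integral formula~\cite{Fre,HT} and the associated measure studied in~\cite{LHC}.

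\paragraph{Our contribution in context.}
We know of no earlier hardness of approximation for the privacy profile or the trace distance of explicit product states. The new ingredient is a way to encode an interacting Hamiltonian in the difference of two product states.

\section{From Hamiltonians to Product Mechanisms}
\label{sec:tools}

\subsection{Threshold Systems}

\begin{definition}[Threshold system]
A threshold system assigns to each site $i$ a diagonal integer matrix $N_i$ and a Hermitian matrix $H_i$. Put $N\coloneqq\sum_iN_i$ and $H\coloneqq\sum_iH_i$. Let $P$ be the spectral projector of $N$ on $(-\infty,0]$, assumed nonzero, and let $P^\perp\coloneqq I-P$. The \emph{value} of the system is the largest eigenvalue of $H$ compressed to the range of $P$. For $t\in(0,1)$ we also put
\[
F(\theta)\coloneqq\Tr\big[t^NP(H-\theta)Pt^N\big]_+ .
\]
\end{definition}

Changing $H$ by an operator of norm $\xi$ moves the value by at most $\xi$, and the new $F(\theta)$ lies between the old $F(\theta+\xi)$ and $F(\theta-\xi)$. We therefore round the $H_i$ to rational matrices without further comment.

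\begin{lemma}[Embedding]
\label{lem:embed}
Take a threshold system with $\sum_i\|H_i\|\le\Lambda$, where $\Lambda\ge1$. Let $t\in(0,1)$, $g\in(0,1]$ and $0<\tau\le g/(8\Lambda^2)$ be rational. Define
\[
\sigma_i\coloneqq\frac{t^{2N_i}}{\Tr t^{2N_i}},\qquad m_i\coloneqq\Tr\sigma_iH_i,\qquad
\rho_i\coloneqq\frac{t^{N_i}\big(I+\tau(H_i-m_i)\big)t^{N_i}}{\Tr t^{2N_i}},
\]
and put $\calZ\coloneqq\Tr t^{2N}$ and $\gamma_\theta\coloneqq1+\tau(\theta-\sum_im_i)$. These pairs of states have budget at most $4\tau\Lambda$. For $|\theta|\le\Lambda$ we have $|\log\gamma_\theta|\le4\tau\Lambda$ and
\begin{equation}
\label{eq:embed}
F(\theta+g)\ \le\ \frac{\calZ}{\tau}E_{\gamma_\theta}(\rho\|\sigma)\ \le\ F(\theta-g)+\frac{5\Lambda^2}{g}\Tr\big(P^\perp t^{2N}\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $X_i=I+\tau(H_i-m_i)$ and $\Tr\rho_i=1$. Both $\sum_i\|X_i-I\|$ and $|\gamma_\theta-1|$ are at most $2\tau\Lambda\le1/4$. This gives $\rho_i\succ0$ and the two bounds $4\tau\Lambda$. Expanding the tensor product,
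\[
\|X-\gamma_\theta-\tau(H-\theta)\|\le e^{2\tau\Lambda}-1-2\tau\Lambda\le4\tau^2\Lambda^2\le\tau g/2 .
\]
Since $\rho-\gamma_\theta\sigma=t^N(X-\gamma_\theta)t^N/\calZ$, it follows that
\[
t^N(H-\theta-g/2)t^N\ \preceq\ \frac{\calZ}{\tau}(\rho-\gamma_\theta\sigma)\ \preceq\ t^N(H-\theta+g/2)t^N .
\]
Compressing the left side by $P$ gives the lower bound. For the upper bound, the Cauchy--Schwarz inequality gives $PHP^\perp+P^\perp HP\preceq(g/2)P+(2\Lambda^2/g)P^\perp$. Hence
\[
H-\theta+g/2\ \preceq\ P(H-\theta+g)P+(5\Lambda^2/g)P^\perp .
\]
Conjugate by $t^N$ and take the trace of the positive part.
\end{proof}

The number $\gamma_\theta$ is close to $1$. Classical bits move it to our fixed $\gamma$.

\begin{lemma}[Moving to the fixed $\varepsilon$]
\label{lem:shift}
Let $j\ge1$ and $0<\zeta\le\varepsilon/(10j)$. Take an instance $(\rho,\sigma)$ of budget at most $\zeta$, and a positive rational $r$ such that $\gamma'\coloneqq\gamma r^{-j}$ satisfies $|\log\gamma'|\le\zeta$. Append $j$ copies of the pair
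\[
\Big(\frac{\diag(r,2)}{r+2},\ \frac{\diag(1,r+1)}{r+2}\Big).
\]
The new instance $(\rho',\sigma')$ has budget at most $2\varepsilon$, satisfies $\sigma'\preceq\gamma\rho'$, and has profile
\[
\delta(\varepsilon-x)=\Big(\frac r{r+2}\Big)^jE_{\gamma'e^{-x}}(\rho\|\sigma)\qquad(0\le x\le\zeta).
\]
\end{lemma}

\begin{proof}
We have $9\zeta\le\log r\le1$, and so $\log\frac{r+1}2\le\frac23\log r$. Each new bit has likelihood ratio $r$ or $2/(r+1)$. The budget is thus at most $j\log r+\zeta\le2\varepsilon$. Also $\sigma'\preceq\gamma\rho'$, because $\frac23j\log r+\zeta\le\varepsilon$. If some new bit takes its second value, the corresponding block of $X$ has norm at most $r^{j-1}e^\zeta\le e^{\varepsilon-x}$ and contributes nothing to the profile. The remaining block gives the formula.
\end{proof}

\subsection{A Threshold Creates Interactions}

\begin{lemma}[Perturbation]
\label{lem:pert}
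Let $M_0$ be Hermitian with spectrum in $\{0\}\cup(-\infty,-1]$. Let $\Pi\ne0$ project onto its kernel, and let $R$ be the pseudoinverse of $-M_0$. Let $V,h,h_1$ be Hermitian of norm at most $\Lambda$, where $\Lambda\ge1$. Suppose that $\Pi V\Pi=0$ and that $h,h_1$ commute with $\Pi$. Consider either
\begin{enumerate}
\item[(a)] $M=s^2M_0+sV+h$ and $W=\Pi(h+VRV)\Pi$; or
\item[(b)] $M=s^3M_0+s^2V-sh_1+h$ and $W=\Pi(h+VRVRV)\Pi$, assuming $\Pi h_1\Pi=\Pi VRV\Pi$.
\end{enumerate}
Let $\Gamma\succeq I$ satisfy $\Gamma\Pi=\Pi$. There is an absolute constant $C$ such that, for $s\ge C\Lambda^4$, the largest $\operatorname{rank}\Pi$ eigenvalues of $\Gamma M\Gamma$ agree, in order and within $C\Lambda^4/s$, with the eigenvalues of $W$ on the range of $\Pi$. All its other eigenvalues are at most $-s^2/8$.
\end{lemma}

\begin{proof}
Write $M=\left(\begin{smallmatrix}A&B^\dagger\\B&-Q\end{smallmatrix}\right)$ with respect to $\Pi$ and $I-\Pi$. Then $Q\succeq s^2/2$. Since $\|R\|\le1$, the Neumann series gives
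\[
\text{(a)}\quad Q^{-1}=s^{-2}\big(R+O(\Lambda/s)\big),\qquad
\text{(b)}\quad Q^{-1}=s^{-3}\big(R+RVR/s+O(\Lambda^2/s^2)\big).
\]
In both cases $S\coloneqq A+B^\dagger Q^{-1}B=W+O(\Lambda^4/s)$ and $\|Q^{-1}B\|=O(\Lambda/s)$. If $\Gamma_1$ is the second diagonal block of $\Gamma$, then
\[
\Gamma M\Gamma=G^\dagger\begin{pmatrix}S&0\\0&-\Gamma_1Q\Gamma_1\end{pmatrix}G,
\qquad G\coloneqq\begin{pmatrix}I&0\\-\Gamma_1^{-1}Q^{-1}B&I\end{pmatrix}.
\]
By Ostrowski's theorem \cite[Theorem 4.5.9]{HJ}, congruence by $G$ multiplies each ordered eigenvalue by a number between the extreme eigenvalues of $G^\dagger G$, that is, by $1+O(\Lambda/s)$. Finally, $\|S\|=O(\Lambda^3)$ and $\Gamma_1Q\Gamma_1\succeq s^2/2$.
\end{proof}

We take $\Gamma=I$ except in Section~\ref{sec:add}. Given $N=\sum_iN_i$ and a one-local Hermitian $V$, write $V=\sum_\nu V^{(\nu)}$, where $V^{(\nu)}$ changes the eigenvalue of $N$ by $\nu$. We always arrange that $V^{(0)}=0$. Define
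\begin{equation}
\label{eq:W}
W_2\coloneqq\sum_{\nu>0}\frac{V^{(\nu)}V^{(-\nu)}}{\nu},\qquad
W_3\coloneqq\sum_{\nu,\nu'>0}\frac{V^{(\nu')}V^{(\nu-\nu')}V^{(-\nu)}}{\nu\nu'} .
\end{equation}
Both operators commute with $N$. If we compress to the range of $P$ and take $M_0=N$, then
\begin{equation}
\label{eq:shell}
\Pi VRV\Pi=W_2\Pi,\qquad \Pi VRVRV\Pi=W_3\Pi .
\end{equation}

\begin{lemma}[Simulation]
\label{lem:sim}
Let $N,V$ be as above, and let $h$ be a one-local Hermitian operator commuting with $N$. Suppose that all single-site terms have polynomially bounded norm. In polynomial time one can construct a threshold system with polynomially bounded terms whose value approximates, to any prescribed inverse-polynomial error,
\begin{enumerate}
\item[(a)] $\lmax(h+W_2)$; or
\item[(b)] $\lmax(h+W_3)$, provided that $W_2$ is one-local.
\end{enumerate}
Its sites are the original ones, together with a mirror site of the same dimension for each.
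\end{lemma}

\begin{proof}
Give the mirror of site $i$ the integer matrix $-N_i$, so that the total is $\bar N=N\otimes I-I\otimes N$. Take $H=s^2\bar N+sV+h$ in case (a) and $H=s^3\bar N+s^2V-sW_2+h$ in case (b). This operator is one-local. By Lemma~\ref{lem:pert} and \eqref{eq:shell}, for polynomially large $s$ the value approximates the largest eigenvalue of $h+W_2$, respectively $h+W_3$, on $\ker\bar N$. These operators preserve each eigenspace $\mathcal E$ of $N$, and $\ker\bar N=\bigoplus_{\mathcal E}\mathcal E\otimes\mathcal E$. So restricting to $\ker\bar N$ does not change their largest eigenvalues.
\end{proof}

\subsection{Why This Requires Noncommuting Outputs}

If every $H_i$ commutes with $N_i$, computing the value is a knapsack problem with small integer weights, which dynamic programming solves. Otherwise, site $i$ can lower $N$ by $\nu$ and site $i'$ can then restore it. Without the threshold, this process would cancel against the one in which $i'$ acts first, as it must for a one-local Hamiltonian. The threshold forbids the second order of events. The uncancelled term is an interaction between $i$ and $i'$, and the choice of the integers $N_i$ determines which sites interact.

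\section{Why Tight Accounting Fails for Tensor-Product Channels}
\label{sec:mult}

\begin{theorem}[Hardness of multiplicative accounting]
\label{thm:main}
The problem \Gap{} is in \textup{QMA}. Under polynomial-time many-one reductions it is
\begin{enumerate}
\item[(i)] \textup{QMA}-hard when every output has dimension at most $4$;
\item[(ii)] \textup{NP}-hard when every output has dimension $2$;
\item[(iii)] at least as hard as $k$-clique on $n$ vertices when the instance consists of $k$ identical pairs of dimension $2n^2$.
\end{enumerate}
For every constant $c\in(0,1)$, the reductions can be made to satisfy $\delta(\varepsilon-\eta)<\delta_0/(2^{\ell^{1-c}}D)$ in the no case.
\end{theorem}

Comparing the output of an accountant with $\delta_0$ gives the following.

\begin{corollary}[No efficient tight accountant]
\label{cor:main}
Fix $c\in(0,1)$ and let $K=2^{\ell^{1-c}}$. Even on instances of budget at most $2\varepsilon$, no $K$-tight accountant runs
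\begin{enumerate}
\item[(i)] in quantum polynomial time on two-qubit outputs, unless $\mathrm{BQP}=\mathrm{QMA}$;
\item[(ii)] in deterministic polynomial time on one-qubit outputs, unless $\mathrm P=\mathrm{NP}$;
\item[(iii)] in deterministic time $f(k)\ell^{o(k)}$, with $f$ computable, on $k$ copies of one mechanism, unless ETH fails.
\end{enumerate}
\end{corollary}

In particular, unless $\mathrm P=\mathrm{NP}$, every valid polynomial-time refinement of \cite[Corollary 6.10]{AN} overestimates $\delta$ by more than $2^{\ell^{1-c}}$ on infinitely many qubit instances. The rest of this section proves Theorem~\ref{thm:main}.

\subsection{Setup}

\begin{lemma}[From the value to the profile]
\label{lem:gap}
Consider threshold systems with polynomially bounded terms, promised to have value at least $\theta+3$ or at most $\theta-3$ for a given polynomially bounded $\theta$. Deciding which holds reduces to \Gap{}, with the no case strengthened as in Theorem~\ref{thm:main}. The instance has the same sites together with $j$ identical classical bits, where $j$ may be chosen to be $1$ or the number of sites. Identical sites give identical pairs.
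\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:embed} with $g=1$, a polynomially bounded $\Lambda\ge|\theta|+2$, and $t=2^{-b}$ for an integer $b$ chosen below. Let $1/\tau$ be a polynomially bounded integer such that $\tau\le1/(8\Lambda^2)$ and $\zeta\coloneqq4\tau\Lambda\le\varepsilon/(10j)$. By bisection, find a rational $r$ with $\gamma r^{-j}=\gamma_{\theta'}$ for some $\theta'$ with $|\theta'-\theta|\le1$. Apply Lemma~\ref{lem:shift}, and set
\[
\eta\coloneqq\frac\tau2,\qquad\delta_0\coloneqq\Big(\frac r{r+2}\Big)^j\frac{\tau}{\calZ}.
\]

In the yes case, some unit vector $\psi=P\psi$ has $\braket{\psi|H|\psi}\ge\theta'+2$. The vector $t^{-N}\psi$ has norm at most $1$, and it witnesses $F(\theta'+1)\ge1$. By \eqref{eq:embed}, $\delta(\varepsilon)\ge\delta_0$.

In the no case, $F(\theta'-2)=0$. Since $\gamma_{\theta'}\le2$, we have $\gamma_{\theta'}e^{-\eta}\ge\gamma_{\theta'}-\tau=\gamma_{\theta'-1}$. Also $\Tr(P^\perp t^{2N})\le Dt^2$. Applying \eqref{eq:embed} at $\theta'-1$ gives
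\[
\delta(\varepsilon-\eta)\le5\Lambda^2D\,4^{-b}\,\delta_0 .
\]
There is a polynomially bounded integer $p$, independent of $b$, with $\ell\le bp$ and $2^p>5\Lambda^2D^2$. Take $b=p^{\lceil1/c\rceil}$. Then $\ell^{1-c}\le b^{(1+c)(1-c)}\le b$, so the right side is less than $\delta_0/(2^{\ell^{1-c}}D)$.
\end{proof}

Any constant gap in the value can be scaled up to the one in Lemma~\ref{lem:gap}. To control which sites interact, we use the integers
\begin{equation}
\label{eq:sidon}
\omega_p\coloneqq\Omega+p+2mp^2\qquad(p=1,\dots,m),\qquad\Omega\coloneqq7m^3 .
\end{equation}
They increase with $p$ and lie in $(\Omega,3\Omega/2)$. The sum $\omega_p+\omega_q$ determines $p+q$ and $p^2+q^2$, and hence $\{p,q\}$. Consequently a nonzero difference $\omega_p-\omega_q$ determines $(p,q)$.

\subsection{Identical Mechanisms}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Take a simple graph on $\{1,\dots,n\}$ with edge set $\mathcal G$, and use \eqref{eq:sidon} with $m=n$. On each of $k$ sites $\mathbb C^n$, put
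\[
N_i=\sum_u\omega_u\kb uu,\qquad
V_i=\sum_{uv\in\mathcal G,\ u>v}\sqrt{\omega_u-\omega_v}\,\big(\kb uv+\kb vu\big).
\]
Different edges have different values of $\omega_u-\omega_v$, so
\[
W_2=\sum_{uv\in\mathcal G,\ u>v}\ \sum_{i,i'}\kb uv_i\,\kb vu_{i'} .
\]
Let $h$ cancel the terms with $i=i'$. Then $h+W_2$ maps a basis vector $\ket{x_1,\dots,x_k}$ to the sum of the vectors obtained by exchanging $x_i$ and $x_{i'}$, over all $i<i'$ with $x_ix_{i'}\in\mathcal G$. Let $e(x)$ be the number of such pairs.

This matrix is symmetric, has nonnegative entries, and is block diagonal over the orbits of coordinate permutations. In the block containing $x$, every row sums to $e(x)$. Hence $\lmax(h+W_2)=\max_xe(x)$. This equals $\binom k2$ if the graph has a $k$-clique, and is at most $\binom k2-1$ otherwise.

Apply Lemma~\ref{lem:sim}(a), and then Lemma~\ref{lem:gap} with $j=k$ after merging each site with its mirror. Merging one classical bit into each site gives $k$ identical pairs of dimension $2n^2$.
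\end{proof}

\subsection{One-Qubit and Two-Qubit Outputs}

\begin{lemma}[Mediators]
\label{lem:med}
Let $N=\sum_iN_i$, and let $J_1,\dots,J_m$ be single-site operators such that $J_p$ lowers $N$ by $\omega_p$. Take a set of distinct pairs $e=(p,q)$ with $p>q$ and with $J_p,J_q$ on different sites. For each pair, choose a weight $w_e>0$ and an operator $O_e\in\{J_pJ_q,\ J_pJ_q^\dagger\}$. Let $h$ be one-local and Hermitian, and let it commute with $N$. If all these data are polynomially bounded, one can construct in polynomial time a threshold system with polynomially bounded terms whose value approximates
\[
\lmax\Big(h+\sum_ew_eO_e^\dagger O_e\Big)
\]
to any prescribed inverse-polynomial error. Every new site is a qubit or a mirror site.
\end{lemma}

\begin{proof}
The operator $O_e$ lowers $N$ by $\nu_e=\omega_p+\omega_q\in(2\Omega,3\Omega)$ or by $\nu_e=\omega_p-\omega_q\in(0,\Omega/2)$. Put $\kappa_e=\omega_p\omega_q$ in the first case and $\kappa_e=\nu_e\omega_q$ in the second. Add a mediator qubit for each $e$, with integer matrix $\nu_e\kb11$, and set
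\[
V=\sum_p(J_p+J_p^\dagger)+\sum_e\kappa_e\sqrt{w_e}\,\pX_e .
\]
The numbers $\omega_p$ and $\nu_e$ are all distinct. So each $V^{(\nu)}$ acts on a single site, and $W_2$ is one-local.

Let $\Pi_0$ project all mediators onto $\ket0$. We claim that
\begin{equation}
\label{eq:W3}
W_3\Pi_0=\sum_e\sqrt{w_e}\,O_e\kb10_e\,\Pi_0 .
\end{equation}
Consider a product of three steps in \eqref{eq:W} that does not vanish on the range of $\Pi_0$. The three changes in $N$ sum to zero. If one step lowered a mediator, an earlier step would have raised it, and the remaining step would leave $N$ unchanged. This is impossible, so mediators are only raised.

The product cannot raise three mediators. It cannot raise two, because $\nu_e+\nu_{e'}\notin(\Omega,3\Omega/2)$. It cannot raise none, because no $\omega_p$ is a sum of two such numbers. So it raises exactly one mediator $e$. By the uniqueness of sums and differences, the other two steps are the factors of $O_e$. Exactly two orders of the three steps keep both intermediate values of $N$ below the initial value. In the two cases, their total coefficient in \eqref{eq:W} is
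\[
\frac1{\nu_e}\Big(\frac1{\omega_p}+\frac1{\omega_q}\Big)=\frac1{\kappa_e}
\qquad\text{or}\qquad
\frac1{\omega_p}\Big(\frac1{\nu_e}+\frac1{\omega_q}\Big)=\frac1{\kappa_e}.
\]
This proves \eqref{eq:W3}.

Now put $M_0=-\sum_e\kb11_e$. By \eqref{eq:W3} and Lemma~\ref{lem:pert}(a), for polynomially large $s$ the number $\lmax(s^2M_0+sW_3+h)$ approximates $\lmax(h+\sum_ew_eO_e^\dagger O_e)$. Lemma~\ref{lem:sim}(b), applied with $s^{1/3}V$ in place of $V$ and $s^2M_0+h$ in place of $h$, gives the threshold system.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Given a graph, place a qubit at each vertex $p$. Put $n_p=\kb11_p$, $N_p=\omega_pn_p$ and $J_p=\kb01_p$. For each edge $e=(p,q)$ with $p>q$, take $O_e=J_pJ_q^\dagger$ and $w_e=2$. With $h=\sum_e(n_q-n_p)$,
\[
h+\sum_ew_eO_e^\dagger O_e=\sum_e(n_p+n_q-2n_pn_q).
\]
The largest eigenvalue of this operator is the size of a maximum cut. Apply Lemmas~\ref{lem:med} and~\ref{lem:gap}.
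\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We start from a Hamiltonian as in (H1).

\paragraph{Step 1: Making the couplings positive.}
For each two-qubit term $-aAB$ with $a>0$, where $A$ and $B$ are its Pauli factors, add a qubit $w$. The operators $G_w=(\pX_w+\pZ_w)/\sqrt2$ and $G'_w=(\pX_w-\pZ_w)/\sqrt2$ are anticommuting involutions. Put $M_0=\sum_w(G_w-I)/2$ and $V=\sum_wV_w$, where
\[
V_w=\sqrt a\,\Big(A\pX_w+B\pZ_w-\frac{A+B}{\sqrt2}\Big)
=\sqrt{a/2}\,\big((A+B)(G_w-I)+(A-B)G'_w\big).
\]
Then $\Pi V\Pi=0$, and on the range of $\Pi$ we have $\Pi VRV\Pi=\sum_w\frac a2(A-B)^2=\sum_w(a-aAB)$. Let $h$ be the sum of the remaining terms, minus $\sum_wa$. Lemma~\ref{lem:pert}(a) shows that the problem remains QMA-hard, with constant gap, when every two-qubit term has the form $aAB$ with $a>0$ and each of $A,B$ equal to $\pX$ or $\pZ$.

Substitute $\pZ=2\kb00-I$ and $\pX=2\kb++-I$, and collect equal terms. The Hamiltonian becomes a one-local operator plus a positive combination of distinct products of two projectors, each equal to $\kb00$ or $\kb++$.

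\paragraph{Step 2: Realizing the projectors.}
Enlarge qubit $u$ by two levels $\ket2,\ket3$, and put
\[
N_u=-\omega_{2u-1}\kb22-\omega_{2u}\kb33,\qquad J_{2u-1}=\kb20,\qquad J_{2u}=\kb3+ .
\]
Each product of projectors equals $O_e^\dagger O_e$ for some $O_e=J_pJ_q$. Extend the single-site terms by zero on the new levels; they then commute with $N$. The extended Hamiltonian preserves the set of sites that occupy a new level. Subtract $\Delta(\kb22+\kb33)$ at each site, where $\Delta$ is polynomially bounded and exceeds twice the norm of the extended Hamiltonian. The largest eigenvalue is now attained on the original qubits. Apply Lemmas~\ref{lem:med} and~\ref{lem:gap}.
\end{proof}

\subsection{Membership in QMA}

The operators $X$ and $\sigma$ are each diagonal in a product basis. Their single-site factors have dimension at most $\ell$ and eigenvalues at least $2^{-\mathrm{poly}(\ell)}$. So the eigenvalues can be computed, and the changes of basis implemented, to accuracy $2^{-\mathrm{poly}(\ell)}$ in polynomial time. We suppress these errors here and in Theorem~\ref{thm:bqp}.

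\begin{proof}[Proof that \Gap{} is in \textup{QMA}]
Put $\kappa=39/\eta$, $G_0=(\delta_0/D)\sigma^{-1}$ and $G=\min\{G_0,\kappa\}$. The bound on the budget gives $\|X\|\le3$.

In the yes case, $\lmax(\rho-\gamma\sigma)\ge\delta_0/D$. Congruence by $\sigma^{-1/2}$ gives $\lmax(X-G_0)\ge\gamma$, and so $\lmax(X-G)\ge\gamma$.

In the no case, $\rho-\gamma e^{-\eta}\sigma\preceq\delta_0/D$, so $X-G_0\preceq\gamma-\eta/2$. Let $Q$ be the spectral projector of $G_0$ on $[0,\kappa)$. Bounding the off-diagonal blocks of $X$ by Cauchy--Schwarz,
\[
X-G\preceq(\gamma-\eta/2+\eta/4)\,Q+(3+36/\eta-\kappa)(I-Q)\preceq\gamma-\eta/4 .
\]

The verifier measures either $X$ or $G$ on the witness, with equal probability. On outcome $z$ it accepts with probability $z/\kappa$ in the first case and $1-z/\kappa$ in the second. Its acceptance operator is $\frac12I+(X-G)/(2\kappa)$. The gap $\eta/(8\kappa)$ is inverse polynomial, which suffices.
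\end{proof}

\section{Accounting with Additive Error}
\label{sec:add}

The reductions above use very small $\delta_0$. We now show that classical computers also face an obstacle at inverse-polynomial $\delta$, and that quantum computers can overcome it.

\subsection{A Lower Bound for Classical Accountants}

\begin{theorem}[Hardness of additive accounting]
\label{thm:dqc1}
Additive accounting is \textup{DQC1}-hard under classical polynomial-time Turing reductions. This holds for instances of budget at most $2\varepsilon$ in which all outputs but one have dimension at most $6$. Hence there is no classical randomized polynomial-time additive accountant unless $\mathrm{DQC1}\subseteq\mathrm{BPP}$.
\end{theorem}

\begin{proof}
Let $U$ be a circuit on qubits $0,1,\dots,n$. By (H3), it suffices to estimate $2^{-n-1}\operatorname{Re}\Tr U$. To keep $\delta$ inverse polynomial, we will use integer matrices $N_i$ of constant norm. We can then no longer give each interaction its own value of $\nu$, so we first rewrite $U$ using only two collective operators.

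\paragraph{Step 1: Two collective operators.}
Put $S_2=\sum_{j=1}^n\pX_j$ and $S_3=\sum_{j=1}^nj\kb11_j$. Call an operator \emph{collective} if it has the form $Q\otimes S$, where $Q$ is Hermitian on qubit $0$ and $S\in\{I,S_2,S_3\}$.

The gates $e^{iQ\otimes O}$ with $O\in\{I,\pX_j,\pY_j\}$ and $\|Q\|\le\pi$ generate all one-qubit gates, including their phases, and the CNOT from qubit $0$ to qubit $j$. Routing two-qubit gates through qubit $0$, we write $U$ as a product of polynomially many of them. With $R_a=e^{iaS_3}$,
\[
R_aS_2R_a^\dagger=\sum_j\big(\cos(aj)\pX_j+\sin(aj)\pY_j\big).
\]
Summing over the $2n+1$ multiples $a$ of $2\pi/(2n+1)$ in $[0,2\pi)$ gives
\[
\pX_j=\frac2{2n+1}\sum_a\cos(aj)R_aS_2R_a^\dagger,\qquad
\pY_j=\frac2{2n+1}\sum_a\sin(aj)R_aS_2R_a^\dagger .
\]
For Hermitian $A_a$, the Trotter bound states that $\|e^{i\sum_aA_a}-(\prod_ae^{iA_a/m})^m\|\le(\sum_a\|A_a\|)^2/m$. Applying it to each gate, we approximate $U$ to any inverse-polynomial error by a product $\tilde U$ of polynomially many factors $e^{iG}$ with $G$ collective. After splitting factors we may assume $\|G\|\le1$. Let $T_0$ be the number of factors.

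\paragraph{Step 2: A cyclic clock.}
Let $q\ge\max\{T_0,16\}$ be a multiple of $4$, and put $T=qT_0$. Splitting each factor into $q$ equal parts gives $\tilde U=e^{iG_{T-1}}\cdots e^{iG_0}$ with $\|G_r\|\le1/q$. Define
\[
W=\sum_{r\in\mathbb Z_T}\Big(\kb{r+1}r\otimes(I+iG_r)+\kb r{r+1}\otimes(I-iG_r)\Big).
\]
Replacing $I\pm iG_r$ by $e^{\pm iG_r}$ changes $W$ by at most $q^{-2}$ in norm. For each eigenphase $\phi\in(-\pi,\pi]$ of $\tilde U$, the resulting operator has the $T$ eigenvalues $2\cos((\phi+2\pi l)/T)$, $l\in\mathbb Z_T$. Since $4$ divides $T$, these can be listed as
\[
\pm2\sin\big((\phi+2\pi l)/T\big),\qquad -T/4<l\le T/4 .
\]

Let $f(x)=1+\cos(Tx/2)$ for $|x|\le2\pi/T$, and $f(x)=0$ otherwise. This function is $C^1$ and $(T/2)$-Lipschitz. At the listed eigenvalues, it equals $1+\cos\phi+O(T^{-2})$ for $l=0$ and $O(T^{-2})$ for $l=\pm1$. All other listed eigenvalues have modulus at least $4\pi/T$, so they stay outside the support of $f$ after a shift by $q^{-2}\le1/T$. Weyl's inequality now gives
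\[
2^{-n-2}\Tr f(W)=1+2^{-n-1}\operatorname{Re}\Tr\tilde U+O(T_0/q).
\]
We take $q$ polynomially large. Moreover,
\[
\Tr f(W)=-\frac{T^2}4\int_{-2\pi/T}^{2\pi/T}\cos(T\theta/2)\,\Tr(W-\theta)_+\,d\theta .
\]
The function $2^{-n}\Tr(W-\theta)_+$ is $2T$-Lipschitz and is $O(T)$ on $[-1,1]$. Using a Riemann sum, it therefore suffices to estimate this function at rational points $\theta\in[-1,1]$, to within $O(\xi)$ for a given inverse-polynomial $\xi\le1$.

\paragraph{Step 3: A threshold system.}
Regard the clock and qubit $0$ as one central site of dimension $2T$. Then $W=C_0\otimes I+C'_2\otimes S_2+C'_3\otimes S_3$ for Hermitian $C_0,C'_2,C'_3$. Adding multiples of the identity to the factors, we obtain
\[
W=h+\sum_{\nu\in\{2,3\}}\sum_{j=1}^nC_\nu\otimes F_{j,\nu},
\]
where $h$ is one-local, $C_\nu\succeq0$, $F_{j,2}=I+\pX_j$ and $F_{j,3}=j\kb11_j$.

Tensor each site with a three-level register that records its integer $N_i$. The levels are $0,-2,-3$ at the central site and $0,2,3$ at the other sites, which now have dimension $6$. Put
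\[
A_\nu=C_\nu^{1/2}\otimes\kb{-\nu}0,\qquad B_{j,\nu}=F_{j,\nu}^{1/2}\otimes\kb\nu0,\qquad
V_1=\sum_{\nu,j}\big(A_\nu B_{j,\nu}+A_\nu^\dagger B_{j,\nu}^\dagger\big).
\]
On $\ker N$, either all levels are $0$, or the central level is $-\nu$ and exactly one other level is nonzero and equals $\nu$. So $\ker N$ has dimension $2T(2n+1)2^n$. Let $-M_0$ be the projector onto the nonzero central levels, and consider
\[
M_1\coloneqq s^2M_0+sV_1+h\quad\text{on }\ker N .
\]
The operators $A_\nu B_{j,\nu}$ map the all-zero level configuration to mutually orthogonal configurations. Hence the effective operator in Lemma~\ref{lem:pert}(a) is exactly $W$. For large $s$, the top $2T\cdot2^n$ eigenvalues of $M_1$ approximate those of $W$, and the others are below $-3$.

Next, define a one-local Hermitian $V$ by $V^{(-\nu)}=\nu uA_\nu+(s/u)\sum_jB_{j,\nu}^\dagger$ for $\nu\in\{2,3\}$. By \eqref{eq:W},
\[
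W_2=u^2\sum_\nu\nu A_\nu^\dagger A_\nu+sV_1+\frac{s^2}{u^2}\sum_{\nu,j,j'}\frac{B_{j,\nu}B_{j',\nu}^\dagger}\nu .
\]
The first term is one-local, and the last is negligible for large $u$. Our threshold system is
\[
H=y^2N+yV+\Big(s^2M_0+h-u^2\sum_\nu\nu A_\nu^\dagger A_\nu\Big).
\]
Apply Lemma~\ref{lem:pert}(a) to $H-\theta$ on the range of $P$, with large parameter $y$, unperturbed operator $N$, and $\Gamma=t^N$. By \eqref{eq:shell}, the effective operator is $M_1-\theta$ plus the negligible term. Choosing $s$, $u$ and $y$ polynomially large, in this order, we obtain
\begin{equation}
\label{eq:F}
|F(\theta)-\Tr(W-\theta)_+|\le\xi2^n\qquad\text{for all }|\theta|\le2\text{ and all }t\in(0,1).
\end{equation}

\paragraph{Step 4: All scales are polynomial.}
Apply Lemma~\ref{lem:embed} with $g=\xi/T$ and an inverse-polynomial $\tau$ that also satisfies $4\tau\Lambda\le\varepsilon/10$. If $nt^2\le1$, then $t^{2a}\le nt^2\,n^{-a}$ for every integer $a\ge1$. Therefore
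\[
\Tr(P^\perp t^{2N})\le nt^2\Tr n^{-N}
=nt^2\cdot2T2^n(1+n^2+n^3)(1+n^{-2}+n^{-3})^n=O(Tn^4t^22^n).
\]
So an inverse-polynomial $t$ makes the last term of \eqref{eq:embed} at most $\xi2^n$. Together with \eqref{eq:F}, this gives
\[
\frac{\calZ}{\tau2^n}E_{\gamma_\theta}(\rho\|\sigma)=2^{-n}\Tr(W-\theta)_++O(\xi)\qquad(|\theta|\le1).
\]
The prefactor is known and polynomially bounded, because $\calZ=2T2^n(1+t^{-4}+t^{-6})(1+t^4+t^6)^n$. Finally, apply Lemma~\ref{lem:shift} with $j=1$ and $r=\gamma/\gamma_\theta$. The resulting $\delta(\varepsilon)$ equals $E_{\gamma_\theta}(\rho\|\sigma)$ times a known factor in $[1/3,1]$. An additive accountant thus provides the estimate needed in Step~2.
\end{proof}

\begin{corollary}[Trace distance between product states]
\label{cor:trace}
Estimating the trace distance between two explicitly given product states to inverse-polynomial additive error is \textup{DQC1}-hard under Turing reductions, even if all factors but one have dimension at most $6$. In particular, it has no classical fully polynomial randomized approximation scheme unless $\mathrm{DQC1}\subseteq\mathrm{BPP}$.
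\end{corollary}

\begin{proof}
The states $\rho\otimes\diag(1/\gamma,1-1/\gamma)$ and $\sigma\otimes\diag(1,0)$ have trace distance $\delta(\varepsilon)/\gamma+1-1/\gamma$.
\end{proof}

\subsection{A Quantum Accountant}

\begin{theorem}[Additive accounting on a quantum computer]
\label{thm:bqp}
There is a quantum additive accountant whose running time is polynomial in $\ell$ and $\beta\coloneqq\exp(\sum_i\varepsilon_i)$.
\end{theorem}

\begin{proof}
The function $x\mapsto E_x(\rho\|\sigma)$ is convex. It equals $1-x$ for $x\le1/\beta$ and vanishes for $x\ge\beta$. Hence it equals $\int(w-x)_+\,d\mu(w)$ for a probability measure $\mu$ on $[1/\beta,\beta]$ with mean $1$. Using $\Tr A_+=\Tr A+\Tr(-A)_+$, we get
\begin{equation}
\label{eq:mu}
\Tr(a\rho+b\sigma)_+=\int(aw+b)_+\,d\mu(w)\qquad(a,b\in\mathbb R).
\end{equation}
We will estimate the Stieltjes transform $S(z)\coloneqq\int(w-z)^{-1}d\mu(w)$.

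\paragraph{Step 1: A resolvent formula.}
Frenkel's formula~\cite{Fre}, in the form given in~\cite{HT}, states that positive definite states $\omega,\omega'$ satisfy
\[
\Tr\omega(\log\omega-\log\omega')=\int_1^\infty\big(x^{-1}E_x(\omega\|\omega')+x^{-2}E_x(\omega'\|\omega)\big)\,dx .
\]
Apply it to $\omega=\sigma$ and $\omega'=(\rho-z\sigma)/(1-z)$ with $z<0$, and insert \eqref{eq:mu}. The result is
\[
\Tr\sigma\big(\log(\rho-z\sigma)-\log\sigma\big)=\int\log(w-z)\,d\mu(w).
\]
Differentiating in $z$ gives
\[
S(z)=\int_0^\infty\Tr\big[(\sigma(\rho-z\sigma+u)^{-1})^2\big]\,du=\int_0^\infty\Tr\big[(X-z+u\sigma^{-1})^{-2}\big]\,du .
\]
By analyticity, this extends to all $z\notin[0,\infty)$. Let $z=x-iy$ with $x\in[0,2\beta]$ and $y\in(0,1)$. For $\operatorname{Im}u\ge0$, the matrix $X-z+u\sigma^{-1}$ has imaginary part at least $y$, and the integrand is $O(|u|^{-2})$ at infinity. We may therefore rotate the contour:
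\[
S(x-iy)=i\int_0^\infty\Tr\big[(Y+i\Delta_u)^{-2}\big]\,du,\qquad Y\coloneqq X-x,\quad\Delta_u\coloneqq y+u\sigma^{-1}.
\]

\paragraph{Step 2: Sampling.}
Put $K_1=(Y\Delta_u^{-1}+i)^{-1}$ and $K_2=(\Delta_u^{-1}Y+i)^{-1}$. Then $(Y+i\Delta_u)^{-1}=\Delta_u^{-1}K_1=K_2\Delta_u^{-1}$, and this operator has norm at most $1/y$. Since $iK_1=I-Y(Y+i\Delta_u)^{-1}$, and symmetrically for $K_2$, both $K_1$ and $K_2$ have norm $O(\beta/y)$. So do their inverses. Write $\sigma=\sum_js_j\kb jj$ in its product eigenbasis. Substituting $u=ys_jv$ in the $j$-th diagonal term gives
\[
S(x-iy)=\frac iy\sum_js_j\int_0^\infty\braket{j|K_1K_2|j}\Big|_{u=ys_jv}\,\frac{dv}{(1+v)^2}.
\]
This is an expectation over $j$ and $v$, and both are easy to sample.

Each of the contractions $Y/(2\beta)$ and $y\Delta_u^{-1}$ is diagonal in a product basis, with efficiently computable entries. Each therefore has an efficient block encoding, that is, it is a corner of an efficiently implementable unitary. By~\cite{GSLW}, block encodings can be added, multiplied and inverted at a cost polynomial in the normalizations, the norm of the inverse and the reciprocal of the error. We thus obtain a block encoding of $K_1K_2$ with normalization $\mathrm{poly}(\beta/y)$. Hadamard tests then estimate $S(x-iy)$ to error $\xi$ in time $\mathrm{poly}(\ell,\beta,1/y,1/\xi)$.

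\paragraph{Step 3: Recovering the profile.}
The function $-\pi^{-1}\operatorname{Im}S(x-iy)$ of $x$ is the density of $w+yC$, where $w\sim\mu$ and $C$ is an independent standard Cauchy variable. Let $\varphi(x)=(\min\{x,2\beta-x\}-\gamma)_+$. This function is $1$-Lipschitz, takes values in $[0,\beta]$, is supported in $[0,2\beta]$, and satisfies $\int\varphi\,d\mu=\delta(\varepsilon)$. Hence
\[
\Big|\delta(\varepsilon)+\frac1\pi\int_0^{2\beta}\varphi(x)\operatorname{Im}S(x-iy)\,dx\Big|
\le\mathbb E\min\{y|C|,\beta\}\le\sqrt{\beta y}\ \mathbb E|C|^{1/2}=\sqrt{2\beta y}.
\]
Take $y=\eta^2/(8\beta)$. The integrand is bounded by $\beta/y$, so sampling $x$ uniformly estimates the integral to error $\eta/2$ in polynomial time. Recall that $1/\eta\le\ell$.
\end{proof}

\begin{remark}[The role of small $\delta$]
By Theorem~\ref{thm:bqp}, the hardness results of Theorem~\ref{thm:main} cannot hold with inverse-polynomial $\delta_0$ unless $\mathrm{NP}\subseteq\mathrm{BQP}$. On the other hand, padding with pairs $\rho_i=\sigma_i$ shows that Corollary~\ref{cor:main}(i) and (ii) hold, for every constant $K$, already at thresholds $\delta_0\ge2^{-k^c}$.
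\end{remark}

\section{Conclusion}

Product structure makes the quantum privacy-loss operator additive, but it does not make the optimal guarantee tractable. For mechanisms of bounded total budget, the accountant of~\cite{AN} can be improved to inverse-polynomial additive error on a quantum computer. It cannot be improved that far classically unless $\mathrm{DQC1}\subseteq\mathrm{BPP}$. Even on a quantum computer, it cannot be made tight within a factor $2^{\ell^{1-c}}$ unless $\mathrm{BQP}=\mathrm{QMA}$.

Our reductions use inverse-polynomial precision in $\varepsilon$, so they leave open whether the optimal $\varepsilon$ for a given $\delta$ can be approximated efficiently within a constant factor. We also do not know whether QMA-hardness holds in output dimension two or three, or whether additive accounting remains hard when every output has constant dimension.

\appendix

\section{Classical Accounting}
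\label{app:classical}

For comparison, we record the standard discretization argument behind~\cite{MV,KJH,GLW} in our notation.

\begin{proposition}
For instances in which all matrices are diagonal, there is a deterministic polynomial-time accountant that is both $1$-tight and additive.
\end{proposition}

\begin{proof}
Here $\delta(x)=\mathbb E_\rho(1-e^x/X)_+$. Round each entry of each $X_i$ up to an integer power of $1+\eta/k$, and let $\hat X$ be the product of the rounded variables. Then $X\le\hat X\le e^\eta X$. The exponents are independent under $\rho$ and polynomially bounded, so $k$ convolutions give the law of $\hat X$ exactly. The number $\hat\delta=\mathbb E_\rho(1-\gamma/\hat X)_+$ satisfies $\delta(\varepsilon)\le\hat\delta\le\delta(\varepsilon-\eta)\le\delta(\varepsilon)+\eta$.
\end{proof}

\end{document}
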